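\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{\textbf{Exact Limits on the Number of Applications of the Less Effective Treatment when the Better Response Distribution Is Known}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two treatments are allocated sequentially. The response distribution of the better one is known, but either treatment is equally likely to be the better one. We characterize, up to stochastic order, all the laws that an allocation rule can give to the total number $N$ of inferior allocations. They are the laws of the sample size of a one-sample open-ended test whose significance level is drawn uniformly from $(0,1)$. The characterization is non-asymptotic and holds for all inferior response distributions simultaneously. It yields an exact formula for the infimum of $\EE\,h(N)$ for every non-decreasing loss $h\ge0$, and explicit lower bounds for the mean and the exponential moments of $N$. For Normal responses with unit variance and mean difference $\Delta\to0$, these bounds are sharp. In that limit, the rule of Kundu, Jha and Bhandari uses on average $3/2+2/\pi$ times the least possible number of inferior allocations. If $\Delta$ is unknown, the least possible value of $\limsup_{\Delta\to0}\Delta^2\EE(N)/\log\log(1/\Delta)$ is exactly $1$.
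\end{abstract}

\section{Introduction}\label{sec:intro}

The Sequential Probability Ratio Test (SPRT) of \citet{Wald} economizes on the total number of observations. In a comparison of two treatments, the observations do not all have the same ethical cost, and the quantity of most concern is the number $N$ of patients who receive the less effective treatment. When enough is known about the responses, adaptive allocation keeps $N$ finite however long the trial lasts.

\citet{KJB} study this situation for two known densities, $f_0$ (better) and $f_1$ (worse), whose assignment to the treatments is unknown. Their rule, Method $\mathcal M$, consults the log-likelihood ratio of the treatment that has been used more often. They approximate the resulting $\EE(N)$ by a constant $N_1^*$, which equals $4/\Delta^2$ for Normal responses with unit variance and mean difference $\Delta$. They also ask for parameter-free rules and for extensions to more treatments. Their work raises two questions about what any rule can achieve:
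\begin{itemize}
\item How small can the random variable $N$ be made? A trial is run only once, so its whole distribution matters.
\item How much is lost when the inferior density is unknown?
\end{itemize}

The exact results known to us concern the mean of $N$ or the total reward. For two known densities, \citet{Feldman} proved that always using the treatment that is more probably the better one minimizes the expected number of inferior allocations. \citet{Rodman} extended this to several treatments with two distributions, and \citet{Keener} analysed the infinite-horizon problem with two states of nature through ladder variables. \citet{CLZ} determined when Feldman's rule maximizes an expected utility of the total reward. Nonlinear functions of $N$ behave differently: Feldman's rule can have infinite expected loss when the optimum is finite (Remark~\ref{rem:feldman}).

A second line of work gives bounds up to constants. \citet{BPR} showed that $\Delta^{-2}$ is the correct order of $\EE(N)$ when both means are known. When only the better mean is known, \citet{GMS} give an upper bound of order $\Delta^{-2}\log(1/\Delta)$, and \citet{SA} give deviation bounds. When a threshold between the two means is known, \citet{KJB2} adapt Method $\mathcal M$ and again obtain a finite mean.

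The present paper answers both questions, assuming that the law of the better treatment is known. We show that the allocation problem is equivalent to a testing problem for a single stream of data. Let $\tau_u$ be the sample size of an open-ended test of the hypothesis ``this stream comes from the better treatment'', at level $u$. Let $U$ be uniform on $(0,1)$. For every allocation rule, there are such tests for which $N$ is stochastically at least $\tau_U$. Conversely, for every such family of tests, we construct a rule for which $N$ is stochastically at most $\tau_U$. Neither construction involves the inferior distribution (Theorem~\ref{thm:main}). Consequently, for every non-decreasing loss $h\geq0$,
\[
\inf_{\text{rules}}\EE\,h(N)=\int_0^1\ \inf_{\text{tests $\tau$ of level $u$}}\EE_1h(\tau)\ du,
\]
where $\EE_1$ refers to the inferior distribution. We deduce explicit lower bounds, extend them to more than two treatments, and show that the same formula governs stopped trials as their error probability tends to zero. For Normal responses and $\Delta\to0$, we find the optimal exponential moments, the exact constant for Method $\mathcal M$, and the exact cost of not knowing $\Delta$.

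Several ingredients are borrowed. Inequality \eqref{eq:score} below is the condition of \citet{Landau} on the scores of a tournament. It is also, after taking complements, the two-bidder condition of \citet{Border} for reduced-form auctions. \citet{AK} relate such score conditions to the convex order, and Lemma~\ref{lem:gamma} is an explicit monotone coupling of the kind introduced by \citet{Kellerer}. Allocating by the greatest confidence level appears in \citet{SA}, and always-valid $p$-values are treated in \citet{JKPW}. The one-sample arguments of Section~\ref{sec:unknown} follow \citet{Farrell}, \citet{Robbins} and \citet{RS}. Our contribution is the equivalence between allocation and testing, together with its consequences for $N$.

Section~\ref{sec:prelim} sets up the model and describes Method $\mathcal P$. Section~\ref{sec:main} proves the characterization and the general bounds. Section~\ref{sec:normal} treats Normal responses, and Section~\ref{sec:conc} lists what remains open. We write $\Phi$ for the standard Normal distribution function and $x^+=\max\{x,0\}$. We often use Ville's inequality: a non-negative supermartingale started at $1$ has supremum at least $1/u$ with probability at most $u$.

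\section{Preliminaries}\label{sec:prelim}

Let $X=(X_1,X_2,\ldots)$ and $Y=(Y_1,Y_2,\ldots)$ be independent streams of responses to the better and the less effective treatment, with laws $\PP_0$ and $\PP_1$. The law $\PP_0$ is known. Unless densities are mentioned, these are arbitrary laws on sequences from a common measurable space.

\subsection{Adaptive Sequential Procedure}

A fair coin, which is not observed, assigns the two streams to two labels. An \emph{allocation rule} chooses a label at each step $t=1,2,\ldots$, as a measurable function of the past and of an independent random seed. It then observes the next unused entry of the corresponding stream. Let $N\in\{0,1,\ldots,\infty\}$ be the total number of entries taken from $Y$. Termination of the trial is considered in Section~\ref{sec:stop}.

We write $\PP(\,\cdot\mid Y=y)$ for the probability obtained by fixing the inferior stream at $y$ and averaging over everything else. It is defined for every sequence $y$.

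With $K\geq2$ treatments, there are independent streams $X,Y^1,\ldots,Y^{K-1}$, assigned to the labels by a uniformly random permutation. The number of entries taken from $Y^j$ is denoted by $N_j$.

\begin{Remark}
The random labelling averages over the two hypotheses of \citet{KJB}. Our lower bounds therefore also hold for the worse of the two hypotheses. A rule can shuffle the labels itself, so our upper bounds can be achieved under both hypotheses at once.
\end{Remark}

\subsection{One-Sample Tests}

A \emph{test} is a randomized stopping time $\tau\in\{0,1,\ldots,\infty\}$ for a single stream. Stopping means rejecting $\PP_0$, and the test has \emph{level} $u$ if $\PP_0(\tau<\infty)\le u$. Its \emph{survival functions} are
\[
q_n(y)=\PP(\tau>n\mid Y=y),\qquad q_\infty(y)=\lim_{n\to\infty}q_n(y).
\]
They satisfy $1\ge q_0\ge q_1\ge\cdots\ge0$, and $q_n$ depends only on $y_1,\ldots,y_n$. Conversely, every measurable sequence with these properties belongs to a test, namely $\inf\{n:q_n\le U\}$.

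Throughout, $U$ is uniform on $(0,1)$ and independent of everything else. Families of tests $(\tau_u)_{0<u<1}$ are assumed to be jointly measurable in $u$, the data and the seed. Then $\tau_U$ is again a test.

\subsection{Method \texorpdfstring{$\mathcal P$}{P}}

Let $\xi$ be a random seed. A sequence $p_n=p_n(y_1,\ldots,y_n,\xi)\in[0,1]$, $n\ge0$, is an \emph{always-valid $p$-value} if it is non-increasing in $n$ and its limit satisfies $\PP_0(p_\infty\le u)\le u$ for all $u\in[0,1]$. Given such a sequence, Method $\mathcal P$ proceeds as follows.
\begin{enumerate}
\item[(i)] Give each treatment its own independent seed.
\item[(ii)] At each step, compute the $p$-value of each treatment from its own responses and seed.
\item[(iii)] Use the treatment with the largest $p$-value, breaking ties by the smallest label.
\end{enumerate}

\begin{lemma}[Inferior allocations under Method $\mathcal P$]\label{lem:P}
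The test $\tau_u=\inf\{n\ge0:p_n\le u\}$ has level $u$. Under Method $\mathcal P$ with any number of treatments, for all $j$, $n$ and $y$,
\[
\PP(N_j>n\mid Y^j=y)\le\EE\,p_n(y,\xi)=\PP(\tau_U>n\mid Y=y).
\]
\end{lemma}

\begin{proof}
If $\tau_u<\infty$ then $p_\infty\le u$, which gives the level. Let $\xi_0$ and $\xi_j$ be the seeds of $X$ and $Y^j$. If $Y^j$ is used for the $(n+1)$-th time, then $p_n(y,\xi_j)$ is at least the current $p$-value of $X$, and hence at least $p_\infty(X,\xi_0)$. Given $\xi_j$, this has probability at most $p_n(y,\xi_j)$. Finally, $\tau_U>n$ exactly when $U<p_n$.
\end{proof}

\section{Main Result}\label{sec:main}

There are two treatments in this section, except where stated otherwise.

\subsection{A necessary condition}

Suppose that a rule is run on two streams that both have law $\PP_0$. It must use at least one of them forever. We shall see that this is the only restriction on how small $N$ can be.

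\begin{lemma}[Score inequality]\label{lem:score}
For any allocation rule, $q_n(y)=\PP(N>n\mid Y=y)$ are the survival functions of a test, and
\begin{equation}\label{eq:score}
\int_Aq_\infty\,d\PP_0\ \ge\ \tfrac12\,\PP_0(A)^2\qquad\text{for every measurable set $A$ of sequences.}
\end{equation}
\end{lemma}

\begin{proof}
Before using $Y$ for the $(n+1)$-th time, the rule has seen at most $n$ entries of $Y$. Thus the event $\{N>n\}$ depends on $Y$ only through $Y_1,\ldots,Y_n$. These events decrease in $n$, which proves the first assertion.

Now let $Y$ also have law $\PP_0$, and let $N_0$ be the number of entries taken from $X$. Since the labelling is random, $(X,Y,N_0,N)$ and $(Y,X,N,N_0)$ have the same law. At least one of $N_0$ and $N$ is infinite. Hence
\[
\int_Aq_\infty\,d\PP_0\ge\PP(N=\infty,\ X\in A,\ Y\in A)\ge\tfrac12\,\PP(X\in A,\ Y\in A).\qedhere
\]
\end{proof}

\subsection{Characterization of the number of inferior allocations}

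For the converse, we must turn survival functions satisfying \eqref{eq:score} into an always-valid $p$-value. The rule observes $q_n$ but never its limit, so the transformation has to be monotone. The next lemma changes the scale of $q_n$ and then adds an exponential random variable.

\begin{lemma}[A monotone randomization]\label{lem:gamma}
Let $Q$ take values in $[0,1]$ and have distribution function $F$. Suppose that $\EE[Q\ind\{Q\le v\}]\ge F(v)^2/2$ for all $v\in[0,1]$. Let $\xi$ be standard exponential and independent of $Q$. Then there is a measurable $\Gamma:[0,1]\times(0,\infty)\to[0,1]$, non-decreasing in its first argument, such that for all $u,a\in[0,1]$,
\[
\PP\big(\Gamma(Q,\xi)\le u\big)\le u\qquad\text{and}\qquad\EE\,\Gamma(a,\xi)\le a.
\]
\end{lemma}

\begin{proof}
\textit{Step 1: the scale.} Put $H(v)=\EE(v-Q)^+=\int_0^vF(x)\,dx$. The hypothesis gives $H(v)\le vF(v)-F(v)^2/2$, so that
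\begin{equation}\label{eq:w}
w(v):=\sqrt{v^2-2H(v)}\ \ge\ |v-F(v)|.
\end{equation}
The function $w$ is continuous and $w(0)=0$. Define the signed integral
\[
\Lambda(b,a)=\int_b^a\frac{dv}{w(v)}\in[-\infty,\infty],
\]
with $1/0=\infty$ and $\Lambda(a,a)=0$.

If $w(z)=0$, then $F(z)=z$ and $H(z)=z^2/2$. Convexity gives $H(v)\ge z^2/2+z(v-z)$, that is, $w(v)\le|v-z|$. Therefore the integral of $1/w$ is infinite over every non-degenerate closed interval that contains a zero of $w$.

\textit{Step 2: definition of $\Gamma$.} Write
\[
(b,e')\preceq(a,e)\quad\text{if}\quad e'-e\le\Lambda(b,a).
\]
This relation is total and transitive. Indeed, the equivalence $|\Lambda(b,a)|<\infty$ partitions $[0,1]$ into intervals, some of which may be points. Pairs are compared first by their intervals. Within an interval with a fixed base point $c$, they are compared by the real number $\Lambda(c,a)+e$.

Let $(Q',\xi')$ be an independent copy of $(Q,\xi)$, and set
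\[
\Gamma(a,e)=\PP\big((Q',\xi')\preceq(a,e)\big).
\]
This is measurable and non-decreasing in $a$. Among $m\geq2$ independent copies of $(Q,\xi)$, at least one is maximal for $\preceq$. A union bound over that copy gives
\[
\PP\big(\Gamma(Q,\xi)\le u\big)^m\le m\,\EE\big[\Gamma(Q,\xi)^{m-1}\ind\{\Gamma(Q,\xi)\le u\}\big]\le mu^{m-1}.
\]
Taking $m$-th roots and letting $m\to\infty$ proves the first inequality of the lemma.

\textit{Step 3: the mean.} The difference $\xi'-\xi$ has density $e^{-|x|}/2$. Hence
\begin{equation}\label{eq:mean}
\EE\,\Gamma(a,\xi)=F(a)-\tfrac12G_-(a)+\tfrac12G_+(a),
\end{equation}
where
\[
G_-(a)=\int_{[0,a]}e^{-\Lambda(x,a)}\,dF(x),\qquad G_+(a)=\int_{(a,1]}e^{-\Lambda(a,x)}\,dF(x).
\]
Put $g_\pm(v)=w(v)\pm(v-F(v))$. By \eqref{eq:w}, $0\le g_\pm\le2w$. Since $F(a)-g_-(a)/2+g_+(a)/2=a$, it suffices by \eqref{eq:mean} to prove that $G_-\ge g_-$ and $G_+\le g_+$.

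On a closed interval where $w>0$, the function $w$ is Lipschitz, with $w'=(v-F)/w$ almost everywhere. On such an interval, as Stieltjes measures,
\[
dg_-=dF-\frac{g_-}{w}\,dv,\qquad dg_+=-dF+\frac{g_+}{w}\,dv.
\]
Integration by parts now gives
\begin{align}
g_-(a)&=g_-(b)e^{-\Lambda(b,a)}+\int_{(b,a]}e^{-\Lambda(x,a)}\,dF(x)&&\text{if $b\le a$ and $w>0$ on $[b,a]$},\label{eq:left}\\
g_+(a)&=g_+(b)e^{-\Lambda(a,b)}+\int_{(a,b]}e^{-\Lambda(a,x)}\,dF(x)&&\text{if $a\le b$ and $w>0$ on $[a,b]$}.\label{eq:right}
\end{align}

If $w(a)=0$, then $g_-(a)=0\le G_-(a)$. Otherwise, let $b$ in \eqref{eq:left} decrease to the largest zero of $w$ in $[0,a]$. Then $g_-(b)\le2w(b)\to0$, and again $g_-(a)\le G_-(a)$.

If $w$ has no zero in $[a,1]$, then \eqref{eq:right} with $b=1$ gives $G_+(a)\le g_+(a)$. Otherwise, let $z$ be its smallest zero there. By Step 1, only the interval $(a,z)$ contributes to $G_+(a)$. If $z=a$, this contribution is zero. If $z>a$, letting $b\uparrow z$ in \eqref{eq:right} shows that it is at most $g_+(a)$.
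\end{proof}

\begin{theorem}[Equivalence of allocation and testing]\label{thm:main}
Let $(q_n)$ be the survival functions of a test. The following are equivalent.
\begin{enumerate}
\item[(a)] Some two-treatment allocation rule satisfies $\PP(N>n\mid Y=y)\le q_n(y)$ for all $n$ and $y$.
\item[(b)] The limit $q_\infty$ satisfies \eqref{eq:score}.
\item[(c)] There is a family of tests $\tau_u$ of level $u$, $0<u<1$, such that $\PP(\tau_U>n\mid Y=y)\le q_n(y)$ for all $n$ and $y$.
\end{enumerate}
When these hold, the rule in (a) can be taken to be Method $\mathcal P$. With any number of treatments, that rule satisfies $\PP(N_j>n\mid Y^j=y)\le q_n(y)$ for all $j$, $n$ and $y$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:score} shows that (a) implies (b), because \eqref{eq:score} is preserved when $q_\infty$ is increased. If (c) holds, then
\[
\int_Aq_\infty\,d\PP_0\ge\int_0^1\PP_0(\tau_u=\infty,\ A)\,du\ge\int_0^1\big(\PP_0(A)-u\big)^+du=\tfrac12\,\PP_0(A)^2,
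\]
so (c) also implies (b).

Assume (b). Taking $A=\{q_\infty\le v\}$ shows that Lemma~\ref{lem:gamma} applies to $Q=q_\infty(X)$. Define
\[
p_n(y,\xi)=\Gamma\big(q_n(y),\xi\big).
\]
By the monotonicity of $\Gamma$, this sequence is non-increasing and $p_\infty\ge\Gamma(q_\infty,\xi)$. It is therefore an always-valid $p$-value. Moreover, $\EE\,p_n(y,\xi)\le q_n(y)$. Lemma~\ref{lem:P} now gives (a), (c) and the last assertion.
\end{proof}

\begin{Remark}\label{rem:both}
Apply the theorem to the survival functions of Lemma~\ref{lem:score}. For every rule, we obtain tests $\tau_u$ of level $u$ such that $N$ is stochastically at least $\tau_U$ under \emph{every} $\PP_1$. Next apply it to the survival functions of a given $\tau_U$. We obtain a rule for which $N$ is stochastically at most $\tau_U$ under every $\PP_1$. The given tests need not be nested in $u$.

In particular, every rule is matched or improved by some Method $\mathcal P$, for all inferior distributions and all non-decreasing losses at once.
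\end{Remark}

\subsection{The least expected loss and explicit lower bounds}

For a non-decreasing function $h:\{0,1,\ldots,\infty\}\to[0,\infty]$ and a law $\PP_1$, define
\[
V_h(u)=\inf\{\EE_1h(\tau):\tau\text{ is a test of level }u\}.
\]
This function is non-increasing in $u$.

\begin{theorem}[Exact value of the allocation problem]\label{thm:value}
For all $\PP_0$, $\PP_1$ and $h$ as above,
\[
\inf_{\text{rules}}\EE\,h(N)=\int_0^1V_h(u)\,du.
\]
\end{theorem}

\begin{proof}
By Remark~\ref{rem:both}, every rule satisfies $\EE\,h(N)\ge\int_0^1\EE_1h(\tau_u)\,du\ge\int_0^1V_h(u)\,du$ for suitable tests $\tau_u$.

Conversely, suppose that the integral is finite, and fix $\rho\in(0,1)$ and $\varepsilon>0$. For each $k\ge1$, choose a test of level $\rho^k$ with expected loss at most $V_h(\rho^k)+\varepsilon$. Use it as $\tau_u$ for $\rho^k<u\le\rho^{k-1}$. Remark~\ref{rem:both} gives a rule with
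\[
\EE\,h(N)\le\varepsilon+\int_0^1V_h(\rho u)\,du\le\varepsilon+\frac1\rho\int_0^1V_h(u)\,du.
\]
Let $\varepsilon\downarrow0$ and $\rho\uparrow1$.
\end{proof}

Since $\PP_1$ may be a mixture, the formula includes Bayes problems with an unknown inferior density.

For the rest of the paper, each stream is i.i.d. The densities $f_0$ and $f_1$ are distinct and mutually absolutely continuous. For a stream $y$, write $S_n=\sum_{i\le n}\log\big(f_0(y_i)/f_1(y_i)\big)$, with a superscript $X$ or $Y$ when needed. Put
\[
\eta_x=\int f_0\log\frac{f_0}{f_1},\qquad I=\int f_1\log\frac{f_1}{f_0},\qquad D_s=-\frac1{1-s}\log\int f_0^sf_1^{1-s}\quad(0\le s<1).
\]
Here $I=-\eta_y$ in the notation of \citet{KJB}, and $D_s$ is the R\'enyi divergence of order $s$.

\begin{theorem}[Lower bounds for every rule]\label{thm:lower}
For i.i.d.\ streams with such densities, every allocation rule satisfies
\[
\EE(N)\ge\frac1I\qquad\text{and}\qquad\EE\,e^{D_sN}\ge\frac{1-s}{1-2s}\quad(0<s<\tfrac12).
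\]
Moreover, $\EE\,e^{D_{1/2}N}=\infty$.
\end{theorem}

\begin{proof}
We bound $V_h$ by standard changes of measure. Let $\tau$ have level $u$. For the first bound, we may assume that $I$ and $\EE_1\tau$ are finite. Jensen's inequality and Wald's identity give
\[
u\ge\PP_0(\tau<\infty)=\EE_1e^{S_\tau}\ge e^{-I\,\EE_1\tau}.
\]
Thus $\EE_1\tau\ge I^{-1}\log(1/u)$, and the integral of this bound over $u$ is $1/I$.

Next let $0<s\le1/2$ and suppose that $\EE_1e^{D_s\tau}<\infty$. The process $e^{sS_n+(1-s)D_sn}$ is a martingale with mean one under $\PP_1$. Stop it at $\tau\wedge n$, and apply H\"older's inequality separately on $\{\tau\le n\}$ and $\{\tau>n\}$. This gives
\[
1\le u^s\big(\EE_1e^{D_s\tau}\big)^{1-s}+\big(e^{D_sn}\,\PP_1(\tau>n)\big)^{1-s}.
\]
The last term tends to zero, so $\EE_1e^{D_s\tau}\ge u^{-s/(1-s)}$. The integral of this bound is $(1-s)/(1-2s)$ for $s<1/2$, and it diverges for $s=1/2$. Theorem~\ref{thm:value} completes the proof.
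\end{proof}

\subsection{More than two treatments}

\begin{theorem}[Several inferior treatments]\label{thm:K}
Let the $K$ streams be i.i.d.\ with mutually absolutely continuous densities $f_0,f_1,\ldots,f_{K-1}$, where $f_j\ne f_0$ for $j\ge1$. Let $V_h^{(j)}$ denote $V_h$ computed for the inferior density $f_j$. Every rule with $\sum_{j\geq1}N_j<\infty$ almost surely satisfies, for each $j\ge1$,
\[
\EE\,h(N_j)\ge\int_0^1V_h^{(j)}(u)\,du,\qquad\text{and in particular}\qquad\EE(N_j)\ge\Big(\int f_j\log\frac{f_j}{f_0}\Big)^{-1}.
\]
If $f_1=\cdots=f_{K-1}$ and $h(\infty)=\infty$, then the infimum of $\EE\sum_{j\ge1}h(N_j)$ over all rules equals $(K-1)\int_0^1V_h(u)\,du$.
\end{theorem}

\begin{proof}
Fix $j$, and let $N_0$ count the entries taken from $X$. The event $\{N_j\le m,\ N_0<\infty\}$ has probability zero, because on it some inferior treatment is used forever. It depends on $Y^j$ only through the first $m$ entries. By absolute continuity, it still has probability zero when the law of $Y^j$ is replaced by $\PP_0$.

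After this replacement, $\max\{N_0,N_j\}=\infty$ almost surely, and the two streams are exchangeable. The proof of Lemma~\ref{lem:score} therefore applies to $q_n(y)=\PP(N_j>n\mid Y^j=y)$. The implication from (b) to (c) in Theorem~\ref{thm:main} gives the first bound. The second follows as in Theorem~\ref{thm:lower}.

If $h(\infty)=\infty$, every rule with finite expected loss has $\sum_{j\geq1}N_j<\infty$ almost surely, so the lower bound applies to it. When the inferior densities are equal, the tests in the proof of Theorem~\ref{thm:value} serve all $j$ at once, by the last assertion of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Stopping Rule}\label{sec:stop}

We return to two treatments. A \emph{trial} consists of an allocation rule, an almost surely finite stopping time, and a final selection. Let $\mathcal V_h(\alpha)$ be the infimum of $\EE\,h(N^{\mathrm{tr}})$ over trials whose probability of incorrect selection is at most $\alpha$. Here $N^{\mathrm{tr}}$ counts the inferior allocations made before stopping.

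Any allocation rule can be combined with the following SPRT. If $n_x$ and $n_y$ are the sample sizes at step $t$, put $R_t=S^X_{n_x}-S^Y_{n_y}$. Stop when $|R_t|\ge\log(1/\alpha)$, and select the treatment with the larger log-likelihood ratio. We write $\mathrm{ASN}$ for the expected total sample size.

\begin{theorem}[Stopped trials]\label{thm:stop}
Let the streams be i.i.d.\ with known, distinct and mutually absolutely continuous densities.
\begin{enumerate}
\item[(a)] If $h$ is finite on the integers and $h(\infty)=\lim_nh(n)$, then $\lim_{\alpha\downarrow0}\mathcal V_h(\alpha)=\int_0^1V_h(u)\,du$.
\item[(b)] If $\eta_x<\infty$, then any fixed rule with $\EE(N)<\infty$, combined with the SPRT, has $\mathrm{ASN}\le(1+o(1))\log(1/\alpha)/\eta_x$ as $\alpha\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $S^X_n\to\infty$ and $S^Y_n\to-\infty$, we have $R_t\to\infty$ almost surely under any rule. The SPRT therefore stops. Its error probability is at most $\alpha$, by Ville's inequality for the martingale $e^{-R_t}$. As $N^{\mathrm{tr}}\le N$, Theorem~\ref{thm:value} gives $\mathcal V_h(\alpha)\le\int_0^1V_h$.

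Conversely, extend a trial to an allocation rule by using the selected treatment forever. With $h_m(n)=h(n\wedge m)$, the extended rule satisfies $\EE\,h_m(N)\le\EE\,h(N^{\mathrm{tr}})+\alpha h(m)$. Hence $\liminf_{\alpha\downarrow0}\mathcal V_h(\alpha)\ge\int_0^1V_{h_m}$ for every $m$. By monotone convergence, it remains to show that $V_{h_m}(u)\uparrow V_h(u)$.

Choose tests of level $u$ whose expected $h_m$-loss is at most $V_{h_m}(u)+1/m$, and let $q_n^{(m)}$ be their survival functions. Along a subsequence, $q_n^{(m)}$ converges weakly in $L^2(\PP_0+\PP_1)$ for each $n$. The limits $q_n$ have versions that are the survival functions of a test $\tau$. This test has level $u$, because $\EE_0q_n\ge1-u$ for all $n$. For fixed $k$, the quantity
\[
\EE_1h_k(\tau)=h(0)+\sum_{n<k}\big(h(n+1)-h(n)\big)\,\EE_1q_n
\]
is weakly continuous in the survival functions, so it is at most $\lim_mV_{h_m}(u)$. Letting $k\to\infty$ gives $V_h(u)\le\lim_mV_{h_m}(u)$. The reverse inequality is immediate.

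(b) Fix $\varepsilon\in(0,\eta_x)$, and put $M_1=\sup_{n\ge0}\big((\eta_x-\varepsilon)n-S^X_n\big)$ and $M_2=\sup_{n\ge0}S^Y_n$. The function $s\mapsto\EE_0e^{s(\eta_x-\varepsilon-S_1)}$ is finite on $[0,1]$ and has right derivative $-\varepsilon$ at zero. It is thus less than $1$ for some $s>0$. Also $\EE_1e^{S_1}=1$. By Ville's inequality, $M_1$ and $M_2$ have exponential tails.

Since $R_t\ge(\eta_x-\varepsilon)(t-N)-M_1-M_2$, the total sample size is at most
\[
N+1+\frac{\log(1/\alpha)+M_1+M_2}{\eta_x-\varepsilon}.
\]
Take expectations, then let $\alpha\downarrow0$ and $\varepsilon\downarrow0$.
\end{proof}

\begin{Remark}
The quantity $\log(1/\alpha)/\eta_x$ is the first-order $\mathrm{ASN}$ of the one-stream SPRT, which is the efficiency benchmark of \citet{KJB}. Thus the improved rules of Section~\ref{sec:known} keep asymptotic efficiency in their sense.
\end{Remark}

\section{Example: Normal Distributions}\label{sec:normal}

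Let $f_0$ and $f_1$ be the densities of $\operatorname N(0,1)$ and $\operatorname N(-\Delta,1)$, where $\Delta>0$. Then $\eta_x=I=\Delta^2/2$ and $D_s=s\Delta^2/2$. Put $\delta=\Delta+\Delta^2$.

We need one fact about overshoots. Consider a random walk with $\operatorname N(m,\Delta^2)$ steps, where $0<m\le\Delta^2$. Let $\nu\ge1$ be its first passage time above a level $b\ge0$, and let $O$ be the overshoot. Then
\begin{equation}\label{eq:over}
\EE(O\mid\nu)\le\delta.
\end{equation}
Indeed, given $\nu$ and the earlier steps, the last step is a Normal variable conditioned to exceed some $x\ge0$. The Normal mean residual life is decreasing in $x$, and at $x=0$ it is at most $m+\Delta$.

\subsection{Known Mean Difference}\label{sec:known}

\begin{theorem}[Sharpness of the lower bounds]\label{thm:sharp}
For every $\Delta>0$ and $0<s<1/2$,
\[
\frac2{\Delta^2}\le\inf_{\text{rules}}\EE(N)\le\frac{2(1+\delta)}{\Delta^2},\qquad
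\frac{1-s}{1-2s}\le\inf_{\text{rules}}\EE\,e^{s\Delta^2N/2}\le\frac{1-s}{1-2s}\,e^{s\delta}.
\]
Letting $\Delta\to0$ shows that neither constant in Theorem~\ref{thm:lower} can be increased.
\end{theorem}

\begin{proof}
The lower bounds are those of Theorem~\ref{thm:lower}. For $0\le s<1/2$, put $W_n=S_n-D_sn$. Under $\PP_0$, the process $e^{-(1-s)W_n}$ is a martingale with mean one. Hence $\tau_u=\inf\{n:e^{(1-s)W_n}\le u\}$ has level $u$.

Under $\PP_1$, the walk $-W_n$ has $\operatorname N((1+s)\Delta^2/2,\Delta^2)$ steps, so \eqref{eq:over} applies at $\tau_u$. For $s=0$, Wald's identity gives $I\,\EE_1\tau_u\le\log(1/u)+\delta$.

For $s>0$, the process $e^{sW_n+D_sn}$ is a martingale with mean one under $\PP_1$. Fatou's lemma, conditional Jensen's inequality and \eqref{eq:over} give
\[
1\ge u^{s/(1-s)}\,\EE_1\big[e^{D_s\tau_u}e^{-sO}\big]\ge u^{s/(1-s)}e^{-s\delta}\,\EE_1e^{D_s\tau_u}.
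\]
Integrate these bounds over $u$ and apply Theorem~\ref{thm:value}.
\end{proof}

By Lemma~\ref{lem:P}, the upper bounds are achieved by Method $\mathcal P$ with $p_n=\min_{0\le k\le n}e^{(1-s)W_k}$. This rule lowers the log-likelihood ratio of a treatment by $D_s$ for each patient who has received it. The value $2/\Delta^2$ for the mean can also be derived from the theorem of \citet{Feldman}.

\subsection{Comparison with Method \texorpdfstring{$\mathcal M$}{M}}

In Method $\mathcal M$, the first treatment is chosen at random. Thereafter, the \emph{leader} is the treatment with the larger sample size, and a fair coin decides ties. The leader is used next if its own log-likelihood ratio is positive. The other treatment is used if that ratio is negative.

\begin{theorem}[Exact constant for Method $\mathcal M$]\label{thm:M}
Under Method $\mathcal M$ with Normal responses,
\[
\lim_{\Delta\to0}\Delta^2\,\EE(N)=3+\frac4\pi.
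\]
Thus the ratio of its mean to the least possible mean tends to $3/2+2/\pi\approx2.137$.
\end{theorem}

\begin{proof}
Almost surely, no $S^X_n$ or $S^Y_n$ with $n\ge1$ is zero. Let
\[
L=\max\big(\{0\}\cup\{n:S^X_n<0\}\big),\qquad\sigma=\min\{n>L:S^Y_n<0\}.
\]
Both are finite. We describe the state of the rule by $(n_x,n_y)$.

At a state $(k,\sigma)$, the rule always uses $X$. Indeed, if $Y$ is the leader, its sum is negative. If $X$ is the leader, then $k\geq\sigma>L$ and its sum is positive. Hence $N\le\sigma$, and $X$ is used infinitely often.

Suppose that $L\ge1$, and let $(L,k)$ be the state at which $X$ is used for the $(L+1)$-th time. Since $S^X_L<0$, the leader must then be $Y$, with $S^Y_k<0$. Thus $k\ge L$. If in addition $S^Y_L>0$, then $k>L$, and so $k\ge\sigma$. Consequently, for all values of $L$,
\begin{equation}\label{eq:sandwich}
(\sigma-L)\ind\{S^Y_L>0\}\le N-L\le\sigma-L.
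\end{equation}

The variable $L$ is independent of $Y$. Given $L$ and $S^Y_L=x\ge0$, Wald's identity and \eqref{eq:over} show that the conditional mean of $I(\sigma-L)$ lies in $[x,x+\delta]$. For $x<0$, it is at most its value at $x=0$. Therefore
\begin{equation}\label{eq:Mmean}
0\le\Delta^2\EE(N)-\Delta^2\EE(L)-2\,\EE(S^Y_L)^+\le2\delta.
\end{equation}

Let $B$ and $B'$ be independent standard Brownian motions. We may take $S^X_n=2(B_t+t)$ and $S^Y_n=2(B'_t-t)$ at $t=n\Delta^2/4$. Put $G=\sup\{t:B_t+t<0\}$. By time inversion, $1/G$ has the law of the first passage time of Brownian motion to $-1$. Hence $G$ has the law of $Z^2$, where $Z$ is standard Normal.

We have $L\Delta^2/4\le G$. Also $L\Delta^2/4\to G$ almost surely as $\Delta\to0$, because $\{t:B_t+t<0\}$ is open. Given $L\Delta^2/4=t$, the mean of $(S^Y_L)^+$ is continuous in $t$ and at most $2\sqrt t$. Dominated convergence gives
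\[
\Delta^2\EE(L)\to4,\qquad\EE(S^Y_L)^+\to2\,\EE\big(|Z|Z'-Z^2\big)^+,
\]
where $Z'$ is an independent standard Normal variable. In polar coordinates,
\[
\EE\big(|Z|Z'-Z^2\big)^+=\frac2\pi\int_{\pi/4}^{\pi/2}(\cos\vartheta\sin\vartheta-\cos^2\vartheta)\,d\vartheta=\frac1\pi-\frac14.
\]
Substitution in \eqref{eq:Mmean} gives the limit. The ratio follows from Theorem~\ref{thm:sharp}.
\end{proof}

\begin{Remark}
For Method $\mathcal M$, we obtain $\EE(N)/N_1^*\to3/4+1/\pi\approx1.068$. The approximation $N_1^*=4/\Delta^2$ is therefore close, but it is neither asymptotically exact nor an upper bound for small $\Delta$.
\end{Remark}

\begin{Remark}\label{rem:feldman}
For $1/4<s<1/2$, both Method $\mathcal M$ and Feldman's rule have $\EE\,e^{s\Delta^2N/2}=\infty$, whereas the optimum in Theorem~\ref{thm:sharp} is finite.

For Method $\mathcal M$, \eqref{eq:sandwich} gives $\PP(N\ge n)\ge\PP(S^X_n<0)=\Phi(-\Delta\sqrt n/2)$. Feldman's rule uses $Y$ whenever $R_t<0$, and here $R_t$ is a random walk with $\operatorname N(\Delta^2/2,\Delta^2)$ steps. If $R_n<0$, some cyclic shift of the first $n$ steps has all its partial sums negative. Hence $\PP(N\ge n)\ge n^{-1}\Phi(-\Delta\sqrt n/2)$. Both lower bounds equal $e^{-n\Delta^2/8+o(n)}$.
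\end{Remark}

\subsection{Unknown Mean Difference}\label{sec:unknown}

We now require one rule to serve all $\Delta>0$, and we indicate the true value by a subscript. Put $\ell(\Delta)=\log\log(1/\Delta)$ for small $\Delta$.

\begin{theorem}[Cost of a parameter-free rule]\label{thm:loglog}
Let the responses be $\operatorname N(0,1)$ and $\operatorname N(-\Delta,1)$. Every two-treatment rule that does not depend on $\Delta$ satisfies
\[
\limsup_{\Delta\to0}\frac{\Delta^2\,\EE_\Delta(N)}{\ell(\Delta)}\ge1.
\]
There is such a rule for which equality holds and $\EE_\Delta(N)<\infty$ for every $\Delta>0$.
\end{theorem}

\begin{proof}
\textit{Lower bound.} By Lemma~\ref{lem:score}, there is a single test $\tau$ of level $1/2$ that has the same law as $N$ for every $\Delta$. Suppose that $\Delta^2\EE_\Delta\tau\le c\,\ell(\Delta)$ for all small $\Delta$. Fix $\varepsilon>0$ and put
\[
\Delta_k=\exp(-k^{1+\varepsilon}),\qquad A_k=\{\Delta_k^{-2}/k<\tau\le k\Delta_k^{-2}\}.
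\]
These events are disjoint for large $k$. Hence $\PP_0(A_k)\le1/k$ for infinitely many $k$.

For the first $\lfloor\Delta_k^{-2}/k\rfloor$ observations, the Kullback--Leibler divergence between $\PP_{\Delta_k}$ and $\PP_0$ is at most $1/(2k)$. Pinsker's inequality gives $\PP_{\Delta_k}(\tau\le\Delta_k^{-2}/k)\le1/2+o(1)$. Markov's inequality gives $\PP_{\Delta_k}(\tau>k\Delta_k^{-2})\to0$. Thus $\PP_{\Delta_k}(A_k)\ge1/2-o(1)$.

By Wald's identity and the data-processing inequality, for infinitely many $k$,
\[
\frac{\Delta_k^2}2\,\EE_{\Delta_k}\tau\ge\PP_{\Delta_k}(A_k)\log\frac1{\PP_0(A_k)}-\log2\ge\big(\tfrac12-o(1)\big)\log k.
\]
Since $\ell(\Delta_k)=(1+\varepsilon)\log k$, we get $c(1+\varepsilon)\ge1$. Hence $c\ge1$.

\textit{Upper bound.} Let $\Pi$ be the probability measure on $(0,e^{-e})$ with density $1/\{\lambda\log(1/\lambda)\ell(\lambda)^2\}$. Define
\[
M_n=\int\exp\Big(-\lambda\sum_{i\le n}y_i-\frac{n\lambda^2}2\Big)\,\Pi(d\lambda),\qquad\sigma_u=\inf\{n:M_n\ge1/u\}.
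\]
By Ville's inequality, $a(u):=\PP_0(\sigma_u<\infty)\le u$. Using an independent seed, let $\tau_u=0$ with probability $(u-a(u))/(1-a(u))$, and let $\tau_u=\sigma_u$ otherwise. Then $\PP_0(\tau_u<\infty)=u$ exactly. The test $\tau=\tau_U$ therefore satisfies $\tau\le\sigma_U$ and $\PP_0(\tau=\infty)=1/2$. Theorem~\ref{thm:main} provides one rule with $\EE_\Delta(N)\le\EE_\Delta\tau$ for all $\Delta$.

Fix $\varepsilon\in(0,1/3)$. For small $\Delta$, let $J=[(1-\varepsilon)\Delta,\Delta]$ and $b=\log(1/\Pi(J))$. Then $b=(1+o(1))\ell(\Delta)$. Let $\bar\lambda\in J$ be the mean of $\Pi$ conditioned on $J$. Recall that $-S_n=-\Delta\sum_{i\le n}y_i-n\Delta^2/2$. Jensen's inequality, together with $\lambda^2\le\lambda\Delta$ on $J$, gives
\[
\log M_n\ge-b+\frac{\bar\lambda}\Delta(-S_n).
\]
Put $n_0=\lceil b/((1-3\varepsilon)I)\rceil$. If $n\ge n_0$ and $-S_n\ge(1-\varepsilon)nI$, then $\log M_n\ge\varepsilon nI$. Under $\PP_\Delta$, the variable $-S_n$ is $\operatorname N(nI,2nI)$. Hence, for $n\ge n_0$,
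\[
\PP_\Delta(\sigma_U>n)\le e^{-\varepsilon^2nI/4}+e^{-\varepsilon nI}.
\]
Summing over $n\geq n_0$ gives $\EE_\Delta(\sigma_U-n_0)^+\le5/(\varepsilon^2I)$. For any fixed integer $m$, it follows that
\[
\EE_\Delta\tau\le m+n_0\,\PP_\Delta(\tau>m)+\frac5{\varepsilon^2I}.
\]
As $\Delta\to0$, we have $\PP_\Delta(\tau>m)\to\PP_0(\tau>m)$. Therefore
\[
\limsup_{\Delta\to0}\frac{\Delta^2\EE_\Delta\tau}{\ell(\Delta)}\le\frac{2\,\PP_0(\tau>m)}{1-3\varepsilon}.
\]
The right-hand side tends to $1$ as $m\to\infty$ and $\varepsilon\downarrow0$.

Finally, $M_n$ decreases in each observation, so $\EE_\Delta\tau$ is non-increasing in $\Delta$. It is finite for all small $\Delta$, and hence for all $\Delta>0$.
\end{proof}

\begin{Remark}
The rule just constructed needs only a threshold between the means. Its $p$-values $\Gamma(q_n(y),\xi)$ are non-decreasing in each observation. They therefore remain valid when the better treatment has any mean $\mu\ge0$, and the proof of Lemma~\ref{lem:P} applies unchanged. With any number of unit-variance Normal inferior treatments, of means $-\Delta_j<0$, we obtain
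\[
\EE(N_j)\le(1+o(1))\,\frac{\log\log(1/\Delta_j)}{\Delta_j^2}\qquad(\Delta_j\to0),
\]
uniformly in $\mu\ge0$ and in the other means. For Normal responses, this replaces the logarithm in the bound of \citet{GMS} by an iterated logarithm with the optimal constant. In comparison, the approximation $\frac12(\mu^{-2}+\Delta^{-2})$ that \citet{KJB2} give for their threshold rule diverges as $\mu\downarrow0$.
\end{Remark}

\section{Concluding Remarks}\label{sec:conc}

When the better of two response distributions is known, the number of applications of the less effective treatment can be made as small as the sample size of a one-sample test at a uniformly random level, and no smaller. Bounds and constructions for open-ended tests can thus be transferred to adaptive allocation by integrating over the level. For Normal responses with a small known mean difference, the mean under Method $\mathcal M$ can be reduced asymptotically by the factor $3/2+2/\pi$ and by no more.

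Three questions are not settled here. With three or more treatments, we control each $N_j$ separately, but we do not characterize their joint law. For stopped trials, our formula is exact only in the limit of vanishing error probability. Finally, when the better distribution is itself unknown, \eqref{eq:score} must hold for each of its possible values, and we do not know which collections of survival functions can be realized by a single rule.

\end{document}
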